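# Exact Approximation Thresholds for Optimized Substructure Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a labeled ordered tree that best separates the positive from the negative documents in a collection of semi-structured data. Abe et al. proved that maximum agreement for these patterns is NP-hard to approximate within 770/767 − ε, and later results on conjunctions raise this factor to 2 − ε. We determine the threshold exactly. On $s$ documents, the ratio $2-1/\lceil s/2\rceil$ is achievable in polynomial time, and no smaller ratio is achievable unless P = NP. This holds for trees of depth two and for unlabeled binary trees. Even when one pattern classifies a balanced sample perfectly, it is NP-hard to do any better than memorizing one document. This extends to entropy, to the Gini index, and to arbitrary combinations of many patterns. We also lower the time bound for patterns of bounded size.

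## 1 Introduction

Web pages and XML documents are naturally represented by labeled ordered trees. A basic way to explain how one group of such documents differs from another is to exhibit a subtree that is common in the first group and rare in the second. *Optimized pattern discovery* asks for the best such subtree under a statistical measure, such as classification error or entropy.

Abe, Kawasoe, Asai, Arimura and Arikawa [1] proved two theorems on this problem. First, an optimal pattern with at most $k$ nodes can be found in $O(k^{k+1}b^kN)$ time, where $N$ is the size of the database and $b$ is its maximum branching. Second, without a bound on pattern size, the number of correctly classified documents cannot be approximated within $770/767-\varepsilon$ unless P = NP. Their lower bound uses an unbounded alphabet, and holds for depth three or for branching two.

Some performance is available without any search. Suppose there are $m$ positive and $m$ negative documents, and some pattern separates them. Then any positive document, used as a pattern, classifies at least $m+1$ documents correctly. In this paper we show that guaranteeing $m+2$ is NP-hard.

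### 1.1 Main Results

Our main results concern patterns of unbounded size.

- **The exact ratio (Theorem 2).** Unless P = NP, the best polynomial-time approximation ratio for maximum agreement on $s$ documents is exactly $2-1/\lceil s/2\rceil$. The lower bound holds for depth two, for depth three with two labels, for depth four with one label, and for branching two with one label.
- **Perfect separation versus memorization (Theorem 3).** Given $m$ pairs of a positive and a negative document, it is NP-hard to distinguish the following cases. In the first, one pattern classifies all documents correctly. In the second, every pattern that tells the two members of some pair apart occurs in just one document of the whole sample.
- **Other measures and many patterns (Corollaries 1 and 2).** We obtain the exact hardness threshold for every symmetric impurity function on balanced separable samples. Information gain is hard to approximate within $N^{1-\varepsilon}$. With $r\le m$ patterns, combined in any way, the best polynomial-time guarantee on these samples is exactly $m+r$ correct documents.

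The reductions start directly from 3SAT and do not use the PCP theorem.

For bounded size, a sharper analysis of rightmost expansion replaces $O(k^{k+1}b^kN)$ by $O(\gamma_b^{\,k-2}N)$, where $\gamma_b=b^b/(b-1)^{b-1}<eb$ (Theorem 1).

### 1.2 Organization

Section 2 fixes the definitions. Section 3 describes the two algorithms behind our upper bounds. Section 4 analyzes the bounded case and then proves the lower bounds. Section 5 concludes.

### 1.3 Related Works

The constant 770/767 comes from the result of Ben-David, Eiron and Long [3] on conjunctions. Feldman [4] improved that result to $2-\varepsilon$ for every constant $\varepsilon>0$, and to certain subconstant $\varepsilon$ under a quasi-polynomial hardness assumption; see also [5,13]. Through the reduction of [1], this gives the strongest previous bound for tree patterns that we know. Feldman et al. [6] extended the hardness to halfspace hypotheses. These results necessarily concern noisy samples, since a consistent conjunction is easy to find when one exists. They also leave an advantage of an $\varepsilon$ fraction of the sample undetermined. Our bounds are exact to the document.

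Deciding whether a perfect separator exists is known to be NP-hard for subsequences (see [9]) and for twig queries [14]. Mascle, Fijalkow and Lagarde [12] prove a logarithmic inapproximability bound for the size of related separators. Komoto, Kurita and Ono [11] study the enumeration of maximal and closed frequent trees of small height.

Several of our ingredients are borrowed. A negative example made of one defective copy of a structure for each clause appears in ten Cate et al. [15, Section 5.2], who credit Haussler [8] and Kietz [10]. Listing two literals in opposite orders is a standard device in reductions for common subsequences. So are concatenations of alphabets with omitted letters, and [11] has a related construction for trees. The additional idea here is to make every inconsistent choice of literals identify the document from which it was taken.

Theorem 1 combines the rightmost expansion of [2,16] with the classical count of $b$-ary forests [7].

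## 2 Preliminaries

### 2.1 Optimized Pattern Discovery

A *sample* consists of $s$ document trees, each marked positive or negative, with $N$ nodes in total. It is *balanced* if the two classes have equal size. For a pattern $T$, let $\mathrm{pos}(T)$ and $\mathrm{neg}(T)$ be the numbers of positive and negative documents that $T$ matches.

The *agreement* of $T$ is the number of matched positive documents plus the number of unmatched negative documents. Its maximum over all patterns is denoted by OPT. The sample is *separable* if $\mathrm{OPT}=s$. An algorithm has *ratio* $\rho$ if its output always has agreement at least $\mathrm{OPT}/\rho$.

A *symmetric impurity function* is a concave function $\psi:[0,1]\to\mathbf R$ with $\psi(\theta)=\psi(1-\theta)$ and $\psi(0)=0<\psi(1/2)$. Classification error, entropy and the Gini index are examples. If $T$ splits the sample into matched and unmatched parts of sizes $s_1,s_0$, with fractions $\theta_1,\theta_0$ of positive documents, its *cost* is
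$$\Psi(T)=s_1\psi(\theta_1)+s_0\psi(\theta_0).$$
An empty part contributes zero. The *gain* of $T$ is $\Psi(\bot)-\Psi(T)$, where the empty pattern $\bot$ matches every document.

### 2.2 Labeled Ordered Trees

Trees are rooted, their nodes are labeled, and the children of each node are ordered. A tree over a one-letter alphabet is *unlabeled*. The *depth* of a tree is the largest number of nodes on a downward path, while *distances* count edges. A node is *branching* if it has at least two children. We write $[T_1,\dots,T_d]$ for an unlabeled root with subtrees $T_1,\dots,T_d$, and $\bullet$ for a single node.

As in [1], $T$ *matches* $D$, written $T\preceq D$, if there is an injection from the nodes of $T$ to those of $D$ that preserves labels, the parent relation, and the left-to-right order of siblings. The root of $T$ may be mapped to any node. Call a nonempty connected set of nodes of $D$, with its inherited structure, a *piece* of $D$. Then a nonempty $T$ matches $D$ exactly when it is isomorphic to a piece of $D$.

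The relation $\preceq$ is transitive. It is decidable in polynomial time by dynamic programming over pairs of nodes, matching children greedily from left to right. For a set $X$ of leaves, $D-X$ is the tree with those leaves deleted.

## 3 Mining Algorithms

### 3.1 Memorizing One Document

The algorithm MEMORIZE returns the pattern of largest agreement among three candidates: $\bot$, a path with $N+1$ nodes, and an arbitrary positive document if there is one.

**Lemma 1.** *MEMORIZE has ratio $2-1/\lceil s/2\rceil$.*

*Proof.* Put $m=\lceil s/2\rceil$. The first candidate matches everything and the second matches nothing, so one of them has agreement at least $m$. This suffices if $\mathrm{OPT}\le 2m-1$.

Otherwise $s=2m$ and some pattern $T^*$ separates the sample. If the sample is unbalanced, one of the first two candidates has agreement at least $m+1$. If it is balanced, let $P$ be the chosen positive document. Since $T^*\preceq P$, transitivity shows that $P$ matches no negative document. It matches itself, so its agreement is at least $m+1$. Finally, $2m/(m+1)\le 2-1/m$. □

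### 3.2 Expanding Only Patterns That Occur

For bounded size we use a variant of the algorithm OPTT of [1], which we call EXPAND. Let $RMO(T)$ be the set of database nodes to which some matching sends the rightmost leaf of $T$. The $(p,a)$-*expansion* of $T$ attaches a new last child, labeled $a$, to the $p$-th ancestor of that leaf, where $p\ge0$.

We use two facts from [2], restated in [1, Section 3].

- Every pattern with at least two nodes arises by exactly one expansion of exactly one pattern.
- The occurrence set of the $(p,a)$-expansion consists of the nodes labeled $a$ that are *$p$-candidates* of some $u\in RMO(T)$. The $0$-candidates of $u$ are its children. For $p\ge1$, they are the later siblings of its $(p-1)$-st ancestor.

EXPAND first groups the database nodes by label, which gives the occurrence lists of the one-node patterns. It then processes each generated pattern $T$ as follows.

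1. Compute $\Psi(T)$ by counting the positive and negative documents represented in $RMO(T)$.
2. If $|T|<k$, take each admissible $p$ in increasing order, maintaining an ancestor pointer for each $u\in RMO(T)$. Distribute all $p$-candidates into buckets by label, and remove duplicates. Each nonempty bucket gives a new pattern and its occurrence list.

It returns a pattern of least cost among $\bot$ and those generated. This is optimal among patterns of size at most $k$, because a pattern that occurs nowhere has the same cost as $\bot$.

## 4 Theoretical Analysis

### 4.1 The Case of Bounded Pattern Size

We assume that labels are integers in $\{1,\dots,N\}$ and that $\psi$ is evaluated in constant time.

**Theorem 1.** *For $b,k\ge2$, EXPAND runs in $O(\gamma_b^{\,k-2}N)$ time on samples of maximum branching $b$. The hidden constant is absolute.*

*Proof.* Let $a_i$ be the number of pieces with $i$ nodes in the database. For each pattern $T$ and each $u\in RMO(T)$, fix a piece $Y(T,u)$ isomorphic to $T$ whose last node in preorder is $u$. This piece determines $(T,u)$. If $v$ is a $p$-candidate of $u$, then $Y(T,u)\cup\{v\}$ is a piece with last node $v$, and it determines $(T,u,p,v)$.

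Each pair $(T,u)$ costs $O(|T|)$ time, apart from its candidates. Each candidate costs $O(1)$, using arrays in which only the entries touched are reset. The total time is therefore $O(\sum_{i\le k} i\,a_i)$.

We have $a_1=N$. A piece with $i\ge2$ nodes is specified by an edge at its root, together with $r=2b-1$ possibly empty $b$-ary trees attached to the ends of that edge. These trees have $n=i-2$ nodes in total. The number of such $r$-tuples is $\frac{r}{bn+r}\binom{bn+r}{n}$ [7, Sections 5.4 and 7.5]. Here $r/(bn+r)\le 2/i$. Since a binomial probability with parameter $1/b$ is at most one,
$$\binom{bn+r}{n}\le b^n\Big(\frac b{b-1}\Big)^{(b-1)n+r}\le16\,\gamma_b^{\,n}.$$
Thus $i\,a_i\le32\gamma_b^{\,i-2}N$. As $\gamma_b\ge4$, summing over $i$ proves the theorem. □

For algorithms that list all occurring patterns, neither the exponent of $b$ nor the base $\gamma_b$ can be lowered. For fixed $k$, a star with $b$ distinctly labeled leaves contains $\binom b{k-1}=\Omega(b^{k-2}N)$ patterns. For fixed $b$ and $d$, hang a complete $b$-ary tree of depth $d$ from each node of an $h$-node path, and make all labels distinct. Then $N=O(h)$, and there are at least $C_d^{\,h}$ patterns of size $h(d+1)$, where $C_d=\frac1{bd+1}\binom{bd+1}d$. As $d$ grows, $C_d^{1/(d+1)}$ tends to $\gamma_b$.

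### 4.2 The Case of Unbounded Pattern Size

Our main theorem says that Lemma 1 is best possible.

**Theorem 2.** *Consider any one of the following classes of documents:*

- *(a) unlabeled trees of branching at most two;*
- *(b) trees of depth at most two over an unbounded alphabet;*
- *(c) trees of depth at most three over two labels;*
- *(d) unlabeled trees of depth at most four.*

*Given $s$ documents from the class, with $m=\lceil s/2\rceil$, it is NP-hard to distinguish $\mathrm{OPT}\ge2m-1$ from $\mathrm{OPT}\le m$. This holds for either parity of $s$, and in class (a) for every fixed $s\ge3$. Unless P = NP, no polynomial-time algorithm has ratio strictly below $2-1/\lceil s/2\rceil$ for all sufficiently large $s$.*

For two classes we prove a stronger structural statement. A *paired sample* consists of positive documents $P_0,\dots,P_{m-1}$ and negative documents $Q_0,\dots,Q_{m-1}$, pairwise non-isomorphic, with $Q_j\preceq P_j$ for every $j$. It is *isolating* if, for every pattern $T$ and every $j$,
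$$T\preceq P_j\ \text{ and }\ T\not\preceq Q_j\quad\Longrightarrow\quad T\not\preceq P_{j'}\ \text{ for all } j'\ne j.$$
Such a $T$ matches no $Q_{j'}$ either. Hence every pattern in an isolating sample satisfies
$$\mathrm{pos}(T)=\mathrm{neg}(T)\qquad\text{or}\qquad(\mathrm{pos}(T),\mathrm{neg}(T))=(1,0).\tag{1}$$

**Theorem 3.** *Given a 3CNF formula $\varphi$ and an integer $m\ge2$, one can construct, in time polynomial in $|\varphi|$ and $m$, a paired sample of $2m$ documents that is separable if $\varphi$ is satisfiable and isolating otherwise. The documents can be chosen to be either*

- *(i) labeled trees of depth three, each of size $O(|\varphi|^2\log^2m)$; or*
- *(ii) unlabeled trees of branching two.*

We first derive two consequences. Both hold for each class in Theorem 3, except where stated.

**Corollary 1.** *Let $\psi$ be a symmetric impurity function, and consider balanced samples of $2m\ge4$ pairwise non-isomorphic documents. A pattern of cost*
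$$\tau_m=(2m-1)\,\psi\Big(\frac{m-1}{2m-1}\Big)$$
*can always be found in polynomial time, and it is NP-hard to distinguish minimum cost $0$ from minimum cost $\tau_m$. The maximum gain is NP-hard to approximate within any factor less than $m$. In class (i), it is NP-hard to approximate within $N^{1-\varepsilon}$ for every fixed $\varepsilon>0$.*

*Proof.* A largest document matches only itself, so its cost is $\tau_m$ by symmetry. A separable sample has minimum cost $0$. By (1), every cost in an isolating sample is either $\tau_m$ or $2m\psi(1/2)\ge\tau_m$.

Concavity gives $\psi(\theta)\ge2\theta\,\psi(1/2)$ for $\theta\le1/2$, so $\tau_m\ge(2m-2)\psi(1/2)$. The maximum gain is therefore $2m\psi(1/2)$ in the separable case and at most $2\psi(1/2)$ in the isolating case. In class (i), $N=O(m|\varphi|^2\log^2m)$. Taking $m$ to be a sufficiently large power of $|\varphi|$ gives $m>N^{1-\varepsilon}$. □

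**Corollary 2.** *Consider separable balanced samples of $2m$ documents. For every $r\le m$, one can find in polynomial time $r$ patterns whose disjunction classifies at least $m+r$ documents correctly. Unless P = NP, no polynomial-time algorithm always finds patterns $T_1,\dots,T_r$, for an $r$ of its choice, such that some Boolean function of their matches classifies more than $m+r$ documents correctly.*

*Proof.* For the first claim take $r$ positive documents, as in Lemma 1.

In an isolating sample, each pattern distinguishes the members of at most one pair. On a pair that no $T_i$ distinguishes, every Boolean function of the matches is correct exactly once. So at most $m+r$ documents are classified correctly.

Given the patterns, the best achievable number of correct documents is computable in polynomial time: group the documents by their vectors of matches, and take the majority in each group. An algorithm as in the statement, stopped at its time bound, would therefore decide 3SAT by Theorem 3. □

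In particular, it is NP-hard to find a consistent decision tree or weighted vote that uses $m-1$ patterns, even when one pattern suffices.

### 4.3 Constructing Isolating Samples

From now on, $\varphi$ has variables $x_1,\dots,x_n$ and $M\ge2$ clauses, numbered $0,\dots,M-1$. We may assume that each clause has three literals on distinct variables. Put $t=\lceil\log_2m\rceil$, and write $j_1,\dots,j_t$ for the bits of $j\in\{0,\dots,m-1\}$. We repeatedly use the following observation.

> (∗) If $\varphi$ is unsatisfiable, every set of literals that meets all clauses contains a complementary pair.

We use $t$ copies of the literals. In document $j$, the order of complementary literals in copy $i$ records the bit $j_i$. The negative document forces a distinguishing pattern to meet every clause in every copy. If $\varphi$ is unsatisfiable, the pattern then records all of $j$.

*Proof of Theorem 3(i).* Introduce a label $(i,\lambda)$ for each $1\le i\le t$ and each literal $\lambda$. Let $g_j$ be the concatenation, over all $(i,v)$ in lexicographic order, of the two-letter words
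$$(i,x_v)(i,\neg x_v)\quad\text{if }j_i=0,\qquad\qquad(i,\neg x_v)(i,x_v)\quad\text{if }j_i=1.$$
Let $G_j$ be the star whose leaves spell $g_j$. Its root has a new label that is the same for all $j$. For each clause $c$, put
$$X_{i,c}=\{(i,\lambda):\lambda\text{ is a literal of }c\}.$$

The root of $Q_j$ has a new label $\sigma_j$, and its subtrees are the $tM$ stars $G_j-X_{i,c}$. The tree $P_j$ is $Q_j$ with $G_j$ added as one more subtree of the root. This is a paired sample of depth three, and each document has $O(t^2Mn)$ nodes.

Suppose $\varphi$ has a satisfying assignment. Let $T^*$ be the star obtained from $G_0$ by keeping only the true literals in every copy. It matches every $G_j$, hence every $P_j$. It contains no label $\sigma_j$, and it contains a label from every $X_{i,c}$, so it matches no $Q_j$.

Suppose $\varphi$ is unsatisfiable. Let $T\preceq P_j$, $T\not\preceq Q_j$ and $j'\ne j$. If $T$ contains $\sigma_j$, then $T\not\preceq P_{j'}$. Otherwise $T$ is a piece of $G_j$ that meets every $X_{i,c}$. Choose $i$ with $j_i\ne j'_i$. By (∗), $T$ contains siblings $(i,x_v)$ and $(i,\neg x_v)$ for some $v$. Their order is reversed in $G_{j'}$, so $T\not\preceq G_{j'}$. Since $T$ does not contain $\sigma_{j'}$, it follows that $T\not\preceq P_{j'}$. □

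To remove the labels, we represent literals by shapes and $\sigma_j$ by a distance.

**The unlabeled core.** Let $F=[\bullet,\bullet]$ and $L=[[\bullet]]$ be the two trees with three nodes. Put $H=tn+6$. We redefine $G_j$, starting from a downward path $u_1,\dots,u_H$ called the *spine*.

- Give $u_1$ a leaf $z$ as an additional left child.
- For $1\le i\le t$ and $1\le v\le n$, give $u_{1+(i-1)n+v}$ an additional left subtree, called the *switch* $(i,v)$. It is $[F,L]$ if $j_i=0$ and $[L,F]$ if $j_i=1$.

In switch $(i,v)$, the right leaf of $F$ represents $(i,x_v)$, and the leaf of $L$ represents $(i,\neg x_v)$. Thus $X_{i,c}$ is again a set of three leaves. The *test sets* are $\{z\}$, $\{u_H\}$ and all the $X_{i,c}$. Number them $X_1,\dots,X_R$, where $R=tM+2$.

A piece of $G_j$ is *normal* if, whenever it contains the right leaf of the $F$ in a switch, it also contains the left leaf.

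**Lemma 2.**

1. *If $\varphi$ is satisfiable, there is a pattern $T^*$ such that $T^*\preceq G_j$ and $T^*\not\preceq G_j-X_r$ for all $j$ and $r$. Its root is branching and has a branching child.*
2. *If $\varphi$ is unsatisfiable and $W$ is a normal piece of $G_j$ meeting every test set, then $W\not\preceq G_{j'}$ for all $j'\ne j$. The root of $W$ is branching, and $W$ has another branching node at distance less than $H$ from it.*

*Proof.* A downward path ending in a switch has at most $tn+5$ nodes. So the spine is the only downward path with $H$ nodes. If a piece contains the spine, any matching of it into a core maps the spine onto the spine. It therefore maps what it contains of each switch into the corresponding switch, root to root.

(1) Fix a satisfying assignment. Keep the spine and $z$. Replace each switch $(i,v)$ by $[F]$ if $x_v$ is true and by $[L]$ otherwise. The resulting pattern $T^*$ matches every $G_j$, and both $u_1$ and $u_2$ are branching in it.

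It does not match $G_j-\{u_H\}$, which is too shallow. It does not match $G_j-\{z\}$, whose root has one child. For $G_j-X_{i,c}$, take a true literal of $c$. If it is $x_v$, then no child of the root of the damaged switch $(i,v)$ is branching, so $[F]$ does not fit. If it is $\neg x_v$, the damaged switch has depth three, so $[L]$ does not fit.

(2) Since $W$ contains $z$ and $u_H$, it contains the spine, and its root $u_1$ is branching. Choose $i$ with $j_i\ne j'_i$. By (∗), $W$ contains both literal leaves of some switch $(i,v)$. Being normal and connected, it contains that entire switch, whose root is the required second branching node. The corresponding switch of $G_{j'}$ has the same size and is not isomorphic to it. Hence $W\not\preceq G_{j'}$. □

*Proof of Theorem 3(ii).* Put $d_j=H(m+j)$. Let $K_0=G_j$, and let $K_r=G_j-X_r$ for $1\le r\le R$. Build $P_j$ from disjoint copies of these trees and new nodes $h_0,\dots,h_R$, with root $h_0$:

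- From each $h_r$, a path of $d_j$ edges leads down to the root of $K_r$.
- For $r<R$, a second path of $d_j$ edges, to the right of the first, leads from $h_r$ to $h_{r+1}$.

Obtain $Q_j$ by deleting the single leaf $z$ of $K_0$. All documents have branching two and $O(RHm)$ nodes. Their sizes are distinct, so they form a paired sample.

The only branching nodes outside the trees $K_r$ are among the $h_r$. This gives two facts about $P_j$ and $Q_j$.

- **(A)** Suppose the root of a pattern is branching and has another branching node at distance less than $H$. Then every matching of the pattern lies inside one $K_r$. Indeed, no $h_r$ has a branching proper descendant at distance less than $d_j$.
- **(B)** The distance from a branching node to a branching descendant has the form $a\,d_j+e$, with integers $a\ge0$ and $0\le e<H$.

Suppose $\varphi$ is satisfiable. The pattern $T^*$ of Lemma 2 matches every $P_j$. In $Q_j$, every $K_r$, including $K_0$, lacks a test set. By (A) and Lemma 2, $T^*$ matches no $Q_j$.

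Now suppose $\varphi$ is unsatisfiable. Let $T\preceq P_j$, $T\not\preceq Q_j$ and $j'\ne j$. Choose a piece $Y$ of $P_j$ isomorphic to $T$. It must contain the leaf $z$ of $K_0$, so $W=Y\cap K_0$ is a piece of $G_j$. If $Y$ uses the right but not the left leaf of some $F$, we can exchange the two without changing its isomorphism type. We may therefore assume that $W$ is normal.

*Case 1: $W$ meets every test set.* By Lemma 2 and (A), $W\not\preceq P_{j'}$. As $W\preceq T$, we get $T\not\preceq P_{j'}$.

*Case 2: $W$ avoids some $X_r$.* We claim that both $h_0$ and the root $u_1$ of $K_0$ are branching nodes of $Y$.

If the node $u_2$ of $K_0$ were not in $Y$, replacing $z$ by $u_2$ would give a copy of $T$ in $Q_j$. So $Y$ contains $z$ and $u_2$, and hence their parent $u_1$.

If the right child of $h_0$ were not in $Y$, then $Y$ would consist of $W$ and a possibly empty part of the path above it. We could move $W$ to $K_r$, and move that part to the equally long path from $h_r$ to $K_r$. This would again give a copy of $T$ in $Q_j$. So $Y$ contains the right child of $h_0$. By connectivity it also contains $h_0$ and its left child, which proves the claim.

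Thus $T$ has a branching node with a branching descendant at distance exactly $d_j$. If $T\preceq P_{j'}$, fact (B) gives
$$H(m+j)=aH(m+j')+e,\qquad 0\le e<H.$$
Then $e=0$ and $m+j=a(m+j')$. Both $m+j$ and $m+j'$ lie in $[m,2m)$, so $a=1$ and $j=j'$, a contradiction. The sample is therefore isolating. □

### 4.4 The Exact Approximation Ratio

Classes (b)–(d) need a different construction, based on words. A word *traverses* a sequence of sets $(S_1,\dots,S_\kappa)$ if it has a subsequence $a_1\cdots a_\kappa$ with $a_i\in S_i$ for all $i$. For a word $U$, let $U-S$ be $U$ with the letters of $S$ deleted.

**Lemma 3.** *Let the word $U$ list an alphabet, let $S_1,\dots,S_\kappa$ be pairwise disjoint subsets of that alphabet, and let $\ell\ge1$. The word*
$$Z=(U-S_1)^\ell\,(U-S_2)^\ell\cdots(U-S_\kappa)^\ell$$
*does not traverse $(S_1,\dots,S_\kappa)$. Every word of length at most $\ell$ that does not traverse this sequence is a subsequence of $Z$.*

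*Proof.* In a traversal of $Z$, induction shows that $a_i$ lies strictly after the $i$-th displayed factor. This is impossible for $i=\kappa$.

Given a non-traversing word, choose $a_1,a_2,\dots$ greedily from the left, and cut the word just before each chosen letter. There are at most $\kappa$ parts. By the greedy choice and disjointness, the $i$-th part avoids $S_i$. It has length at most $\ell$, so it is a subsequence of $(U-S_i)^\ell$. □

**Lemma 4.** *For each class in Theorem 2, one can construct from $\varphi$, in polynomial time, a sample of $m$ positive and $m-1$ negative documents with the following properties. If $\varphi$ is satisfiable, the sample is separable. Otherwise, $\mathrm{pos}(T)-\mathrm{neg}(T)\le1$ for every pattern $T$. The number $m$ can be made larger than any given constant, and in class (a) it can be any constant $m\ge2$.*

*Proof.* For class (a), delete $Q_0$ from the sample of Theorem 3(ii) and apply (1).

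For the other classes, choose a prime $q\ge M^2$ of polynomial size, and put $m=q^2$. We retain the letters $(i,\lambda)$, the words $g_j$ and the sets $X_{i,c}$ from the proof of Theorem 3(i). We add $q$ further disjoint copies of the literals, called *checking copies* and indexed by $h\in\{0,\dots,q-1\}$. Let $\Sigma$ be the set of all these letters.

*Positive words.* Let $V_h$ be the word $x_1\,\neg x_1\cdots x_n\,\neg x_n$ in checking copy $h$. An assignment is written as the subsequence of its true literals. For a clause $c$, let $f_1,f_2,f_3$ be the negations of its literals in this copy, ordered by variable, and put
$$A_{h,c}=(V_h-\{f_1\})(V_h-\{f_2\})(V_h-\{f_3\}).$$
An assignment satisfying $c$ omits some $f_i$, so it is a subsequence of $A_{h,c}$. An assignment falsifying $c$ contains $f_1f_2f_3$, so by Lemma 3 it is not.

Write $j=\alpha q+\beta$ with $0\le\alpha,\beta<q$, and set $c(h,j)=((\alpha h+\beta)\bmod q)\bmod M$. The $j$-th positive word is
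$$w_j=A_{0,c(0,j)}\,A_{1,c(1,j)}\cdots A_{q-1,c(q-1,j)}\;g_j .$$
Let $\ell$ be the common length of these words.

*Letters as trees.* Represent the letters of $\Sigma$ by distinct trees of equal size and equal depth:

- In class (b), a letter is a single node with its own label.
- In class (c), it is a root labeled $0$ whose leaves spell a binary code of fixed length.
- In class (d), the $a$-th letter is a root with two children, which have $a$ and $|\Sigma|+1-a$ leaf children respectively.

In classes (c) and (d), let $\Gamma$ be the set of trees obtained by deleting one leaf from a letter. In class (b), let $\Gamma=\emptyset$. We treat the members of $\Gamma$ as extra letters. A word over $\Sigma\cup\Gamma$ denotes the tree whose root has a fixed label and whose subtrees are the letters of the word. This tree belongs to the required class.

*Negative words.* For a clause $c$, let $\mathcal S_c$ be the following sequence of pairwise disjoint sets. First come the pairs $\{x_v,\neg x_v\}$ of the checking copies, ordered by copy and then by variable. They are followed by $X_{1,c},\dots,X_{t,c}$.

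For $j=1,\dots,m-1$, the $j$-th negative word has *type* $c=j\bmod M$. It is the word $Z$ of Lemma 3 for $\mathcal S_c$ over the alphabet $\Sigma\cup\Gamma$, with exponent $\ell+j$. (The exponent varies only to keep the documents distinct.) Each type occurs at least $\lfloor(m-1)/M\rfloor\ge m/M-1$ times.

*The satisfiable case.* Write a satisfying assignment in each of the $q+t$ copies, in order. The resulting word is a subsequence of every $w_j$, so its tree matches all positive documents.

This tree has the full depth of the documents, so every matching of it sends root to root. Moreover, a letter of $\Sigma$ matches no other member of $\Sigma\cup\Gamma$, by size. A matching into a negative document would therefore make the word a subsequence of a negative word. This is impossible by Lemma 3, because the word traverses every $\mathcal S_c$.

*The unsatisfiable case.* We may assume that $\mathrm{pos}(T)\ge1$. If $T$ is empty or matches a single letter of $\Sigma$, then $\mathrm{neg}(T)=m-1$, because every letter occurs in every negative word. The claim follows in this case.

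Otherwise, every matching of $T$ into a positive document sends root to root. The root of $T$ then has at most $\ell$ subtrees. Each is either a letter of $\Sigma$ or embeds, root to root, in a member of $\Gamma$. Let $w$ be the word formed by the subtrees that are letters of $\Sigma$. Then:

- if $T$ matches the $j$-th positive document, $w$ is a subsequence of $w_j$;
- if $w$ does not traverse $\mathcal S_c$, $T$ matches every negative document of type $c$.

For the second statement, enlarge the remaining subtrees to members of $\Gamma$, which lie in no set of $\mathcal S_c$, and apply Lemma 3. There are now three cases.

*Case 1: $w$ traverses no $\mathcal S_c$.* Then $\mathrm{neg}(T)=m-1$, while $\mathrm{pos}(T)\le m$.

*Case 2: $w$ traverses every $\mathcal S_c$.* By (∗), for each $i\le t$ the word $w$ contains both $(i,x_v)$ and $(i,\neg x_v)$ for some $v$. Each of these letters occurs once in $w_j$, and their order there determines $j_i$. So $w$ is a subsequence of at most one $w_j$, and $\mathrm{pos}(T)\le1$.

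*Case 3: $w$ traverses some but not all $\mathcal S_c$.* Then $\mathrm{neg}(T)\ge m/M-1$, and it suffices to show that $\mathrm{pos}(T)\le m/M$.

In each checking copy $h$, the word $w$ contains a complete assignment as a subsequence. Fix a clause $c_h$ that this assignment falsifies. If $w$ is a subsequence of $w_j$, then $c(h,j)\ne c_h$ for every $h$.

Choose $j$ uniformly at random, and let $B$ count the indices $h$ with $c(h,j)=c_h$. The residues $\alpha h+\beta \bmod q$ are uniform and pairwise independent. Hence $\mathbf E B\ge\lfloor q/M\rfloor\ge M$ and $\operatorname{Var}B\le\mathbf EB$. By Chebyshev's inequality, $\Pr[B=0]\le1/M$. Thus $\mathrm{pos}(T)\le m/M$. □

*Proof of Theorem 2.* For $s=2m-1$, use the sample of Lemma 4. If $\varphi$ is satisfiable, then $\mathrm{OPT}=2m-1$. Otherwise every pattern has agreement
$$\mathrm{pos}(T)+(m-1)-\mathrm{neg}(T)\le m.$$

For $s=2m$, add one negative document that all positive documents match. In class (a), obtain it by hanging the positive documents from successive nodes of a path. In the other classes, obtain it by concatenating the positive words. In the satisfiable case we still have $\mathrm{OPT}\ge2m-1$. In the unsatisfiable case, a pattern that matches no positive document has agreement at most $m$. Any other pattern misclassifies the new document, so its agreement also remains at most $m$.

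An algorithm with ratio less than $(2m-1)/m$ would return agreement greater than $m$ exactly when $\varphi$ is satisfiable. □

## 5 Conclusion

We determined the polynomial-time approximation ratio of maximum agreement for ordered tree patterns exactly. On balanced separable samples, memorizing documents is optimal in the worst case, for every symmetric impurity function and for any number of patterns.

Over an unbounded alphabet, Theorem 2 settles every restriction given by constant bounds on depth or branching. If the depth is one, the branching is at most one, or both parameters are bounded, the database has polynomially many pieces and the problem can be solved exactly. Every other such class contains class (a) or class (b). Over fixed alphabets, our reductions leave two cases open: depth two with at least two labels, and depth three with one label.
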